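# SUPER-SMOOTH DENSITY ESTIMATION FOR MIXED POISSON PROCESSES: EXACT RATES AND THE PRICE OF AN UNKNOWN SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent mixed Poisson processes at a fixed time, and estimate the density $f$ of their random intensity when its Laguerre coefficients decrease geometrically. We determine the minimax $\mathbb L^2$-risk up to constant factors. It is a power of $n$ times a power of $\log n$, with explicit exponents. An exponentially tilted Laguerre expansion attains it, whereas the usual Laguerre projection estimator loses a power of $n$. Adaptation to the decay rate of the coefficients costs nothing, not even a logarithm. Adaptation to the scale of the basis is impossible: on the union of two overlapping dilates of the class, the minimax risk is larger by a power of $n$ than on either of them.

**Keywords.** Mixed Poisson process. Laguerre basis. Minimax rates. Adaptive estimators. Harmonic measure.

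**AMS Classification.** 62G07 - 62C20 - 30C85.

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be i.i.d. positive random variables with density $f$. Let $N_1,\dots,N_n$ be unit-rate Poisson processes, independent of one another and of the $C_j$'s. The counts $X_j=N_j(C_jT)$ model the numbers of events experienced during $[0,T]$ by the members of a heterogeneous population (see Grandell (1997)). Their distribution is
$$\mathbb P(X_j=\ell)=\alpha_\ell(f):=\int_0^{\infty}e^{-Tx}\frac{(Tx)^\ell}{\ell!}f(x)\,dx,\qquad \ell\ge0 .$$
For fixed $T$ and large $n$, we study the minimax risk
$$\mathcal R_{n,T}(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2 ,$$
where $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb R^+)$.

Under finite smoothness, this risk decreases logarithmically. For compactly supported densities, Hengartner (1997) finds the rate and Roueff and Rydén (2005) obtain asymptotic constants. Fathallah (2026) lets $T$ grow with $n$. On the half-line, Comte and Genon-Catalot (2013) estimate $f$ by projection on the basis $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, where $L_k$ is the Laguerre polynomial of degree $k$. The published version of their work (2015) adds a lower bound on Sobolev–Laguerre spaces.

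The 2013 paper also introduces super-smooth classes. With $\theta_k(f)=\int f\varphi_k$, $s\ge0$ and $u,K>0$, we consider
$$\mathcal W(s,u,K)=\Big\{f\in\mathbb L^2(\mathbb R^+)\text{ a density}:\ |f|^2_{s,u}:=\sum_{k\ge1}k^se^{uk}\theta_k^2(f)\le K\Big\}.\tag{1}$$
Every density with a rational Laplace transform belongs to such a class, in particular every finite mixture of exponential or Erlang densities. Comte and Genon-Catalot note that geometric decay of the coefficients gives their estimator a polynomial rate. Kim (2026) proves a polynomial upper bound, in total variation, for maximum likelihood over Gamma mixtures. To our knowledge, no lower bound is available for (1). We ask what the best exponent is, and what must be known about $f$ to reach it.

In Section 2, we prove that
$$\mathcal R_{n,T}(\mathcal W(s,u,K))\asymp n^{-b}(\log n)^{-s-\frac12-\frac{b(1-s)}2}$$
for an explicit $b=b(u,T)\in(0,1)$ (Theorem 2.1). The Laguerre projection estimator has a strictly smaller exponent, even with the best choice of its dimension (Proposition 2.3). Our estimator expands $f$ on functions $L_k((\gamma+\delta)x)e^{-\gamma x}$ with $\gamma\neq\delta$. Such expansions go back to Weeks (1966) in numerical Laplace inversion. Polyanskiy and Wu (2021) use related Laguerre systems to prove regret lower bounds in Poisson empirical Bayes. Polyanskiy, Suresh and Wu (2017) derive statistical exponents from the analytic continuation of generating functions in another problem.

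In Section 3, $u$ and $K$ are unknown. In Gaussian inverse problems where both the singular values and the coefficients decay geometrically, adaptation costs a logarithmic factor (Tsybakov (2000)). Here there is no loss (Theorem 3.1), because a smoother density also produces less noise.

Section 4 concerns the unit in which intensities are measured, which the basis $(\varphi_k)$ fixes arbitrarily. Hesitating between two units costs a power of $n$ as soon as the two classes overlap (Theorem 4.1).

Section 5 contains concluding remarks. The proofs are in Section 6, and Section 7 recalls the auxiliary results.

## 2. ESTIMATION FOR KNOWN REGULARITY

### 2.1. Preliminaries

Let $\mathcal Lf(p)=\int_0^\infty e^{-px}f(x)dx$ and $z(p)=(p-1)/(p+1)$. For $\operatorname{Re}p>0$ and $|w|\le1$,
$$\mathcal Lf(p)=\frac{\sqrt2}{p+1}\sum_{k\ge0}\theta_k(f)z(p)^k,\qquad \sum_{\ell\ge0}\alpha_\ell(f)w^\ell=\mathcal Lf(T(1-w)).\tag{2}$$
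For exponential functions,
$$\theta_k(e^{p\,\cdot})=\frac{\sqrt2}{1-p}\,z(p)^{-k},\qquad \operatorname{Re}p<0.\tag{3}$$

Set $a=\tanh(u/4)$ and $R=1+a/T$. Two discs govern the problem:
$$\Delta=\text{the closed disc with diameter }[-1/a,-a],\qquad D=\{p:|p-T|<\sqrt{T(T+a)}\}.$$
For $f$ in (1), $\mathcal Lf$ extends analytically outside $\Delta$, and its unbiased estimator $n^{-1}\sum_j(1-p/T)^{X_j}$ has finite variance on $D$. We choose a coordinate in which the two boundary circles are concentric. Define $\gamma>\delta>0$ by
$$\gamma-\delta=\frac{2a(1+aT)}{1+2aT+a^2},\qquad \gamma\delta=\frac{aT(1-a^2)}{1+2aT+a^2},\tag{4}$$
and put
$$\zeta(p)=\frac{p-\delta}{p+\gamma},\qquad \rho=\frac{\sqrt{T(T+a)}}{T+\gamma},\qquad \tau=\frac{a+\delta}{\gamma-a},\qquad b(u,T)=\frac{\log\tau}{\log(\tau/\rho)}.\tag{5}$$

**Lemma 2.1.** *We have $\rho<\rho\sqrt R=1-\delta/T<1<\tau$, and*
$$D=\{|\zeta|<\rho\},\qquad \Delta=\{|\zeta|\ge\tau\}=\{|z|\ge e^{u/2}\}.$$

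The function
$$\omega_0(p)=\frac{\log(\tau/|\zeta(p)|)}{\log(\tau/\rho)}\tag{6}$$
is therefore harmonic outside the two discs, equal to $1$ on $\partial D$ and to $0$ on $\partial\Delta$. Hence $b=\omega_0(\infty)$ is the harmonic measure of $\partial D$ seen from infinity.

### 2.2. The tilted Laguerre estimator

Let
$$\psi_k(x)=L_k((\gamma+\delta)x)e^{-\gamma x},\qquad\text{so that}\qquad \mathcal L\psi_k(p)=\frac{\zeta(p)^k}{p+\gamma}.$$
These functions are orthogonal for the weight $e^{(\gamma-\delta)x}$. Using the Meixner polynomials $M_k(\ell)=\sum_{i}\binom ki\binom\ell i(1-\rho^{-2})^i$, define
$$\hat\xi_k=\frac{\gamma+\delta}{n}\sum_{j=1}^n\Big(1-\frac\delta T\Big)^{X_j}M_k(X_j).$$

**Proposition 2.1.** *If $f\in\mathcal W(s,u,K)$, then $f=\sum_{k\ge0}\xi_k\psi_k$ with $\xi_k=\mathbb E_f\hat\xi_k$. The series converges absolutely in $\mathbb L^2(\mathbb R^+)$.*

We rearrange this series before truncating it. For $m\geq1$, set
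$$\hat f_{u,m}=\sum_{k=0}^{m-1}(\hat\xi_k-\rho^2\hat\xi_{k+2})\Psi_k,\qquad \Psi_k=\sum_{0\le i\le k/2}\rho^{2i}\psi_{k-2i}.\tag{7}$$
The differences cancel the peaks of the normalized Meixner functions at their turning points. Peaks of this kind create a logarithm in $\ell^4$-norms (see Szehr and Zarouf (2020)), which would enter our variance bound.

The next result allows $f$ to be smoother than the estimator assumes.

**Proposition 2.2.** *Let $I\subset(0,\infty)$ be a compact interval. There exist $c=c(s,T,I)>0$ and $C=C(s,T,I,K)$ such that, for all $u\le\bar u$ in $I$, $m\ge1$ and $f\in\mathcal W(s,\bar u,K)$,*
$$\|\mathbb E_f\hat f_{u,m}-f\|^2\le C\,\frac{\tau^{-2m}}{m^{s+1/2}}\,e^{-c(\bar u-u)m},\qquad \mathbb E_f\|\hat f_{u,m}-\mathbb E_f\hat f_{u,m}\|^2\le C\,\frac{\rho^{-2m}}{n\,m^{1+s/2}}\,e^{-c(\bar u-u)m}.$$
*Here $\rho$ and $\tau$ are computed from $u$.*

### 2.3. The minimax rate

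Let $\nu_n=n(\log n)^{(1-s)/2}$, with $n$ large enough that $\nu_n>1$. Define
$$m_n(u)=\Big\lceil\frac{\log\nu_n}{2\log(\tau/\rho)}\Big\rceil,\qquad \hat f_u=\hat f_{u,m_n(u)},\qquad r_n^2(u)=(\log n)^{-s-1/2}\,\nu_n^{-b(u,T)}.\tag{8}$$

**Theorem 2.1.** *For all $s\ge0$ and $u,K,T>0$, there exist $c,C>0$ such that, for $n$ large enough,*
$$c\,r_n^2(u)\le\mathcal R_{n,T}(\mathcal W(s,u,K))\le\sup_{f\in\mathcal W(s,u,K)}\mathbb E_f\|\hat f_u-f\|^2\le C\,r_n^2(u).$$

Since the classes are nested, $b$ is nondecreasing in $u$. From (4) and (5), $b\sim Tu/2$ as $u\to0$, and $b\to1$ as $u\to\infty$.

Comte and Genon-Catalot (2013) allow the more general weights $k^s\exp(uk^v)$. For $v<1$, their class contains balls (1) with arbitrarily small decay parameter, so its minimax risk is $n^{-o(1)}$. For $v>1$, it is contained in balls (1) with arbitrarily large decay parameter, so the risk is at most $n^{-1+o(1)}$. Thus $v=1$ is the only case with an exponent strictly between $0$ and $1$.

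For $T=1$, their estimator is $\hat f^L_m=\sum_{k\le m}\hat\theta_k\varphi_k$, where $\hat\theta_k=\sqrt2\,n^{-1}\sum_j\binom k{X_j}(-2)^{X_j}$. Their risk bound gives the exponent $u/(u+\log16)$ on (1). The exact exponent of this estimator is larger, but still below $b$.

**Proposition 2.3.** *For $T=1$,*
$$\inf_m\sup_{f\in\mathcal W(s,u,K)}\mathbb E_f\|\hat f^L_m-f\|^2=n^{-b_L(u)+o(1)},\qquad b_L(u)=\frac{u}{u+2\log(1+2/\sqrt{1+a})},$$
*and $b_L(u)<b(u,1)$ for every $u>0$.*

The table compares the three exponents.

| $e^u$ | $u/(u+\log 16)$ | $b_L(u)$ | $b(u,1)$ |
|---|---|---|---|
| 4 | 0.333 | 0.408 | 0.466 |
| 16 | 0.500 | 0.594 | 0.682 |
| 256 | 0.667 | 0.755 | 0.851 |

## 3. ESTIMATION FOR UNKNOWN DECAY RATE

Fix $s$, and suppose only that $u$ lies in a given interval $I=[u_0,u_1]\subset(0,\infty)$. We apply the method of Lepski (1990) on the grid $\mathcal U_n=I\cap\{u_0+i/\log n:\ i=0,1,\dots\}$. Set
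$$\hat u=\max\big\{u\in\mathcal U_n:\ \|\hat f_u-\hat f_{u'}\|\le2\kappa\,r_n(u')\ \text{ for all }u'\in\mathcal U_n,\ u'\le u\big\}.\tag{9}$$

**Theorem 3.1.** *There exists $\kappa_0=\kappa_0(s,T,I)$ such that, for every $\kappa\ge\kappa_0$ and $K>0$,*
$$\limsup_{n\to\infty}\ \sup_{u\in I}\ \sup_{f\in\mathcal W(s,u,K)}\frac{\mathbb E_f\|\hat f_{\hat u}-f\|^2}{r_n^2(u)}<\infty .$$

The thresholds in (9) carry no extra logarithmic factor. The reason is the factor $e^{-c(\bar u-u)m}$ in the *variance* bound of Proposition 2.2. Faster decay of the Laguerre coefficients forces a lighter tail on the counts. An estimator tuned to too small a value of $u$ then fluctuates much less than its threshold allows.

## 4. ESTIMATION FOR UNKNOWN SCALE

Replacing $(\varphi_k)$ by a dilated basis leads to the classes
$$\mathcal W_\lambda(s,u,K)=\{\lambda f(\lambda\,\cdot):f\in\mathcal W(s,u,K)\}.$$
We write $\mathcal W$ and $\mathcal W_\lambda$ when the parameters are $(s,u,K)$. By a change of unit, any two distinct scales reduce to $1$ and $\lambda\in(0,1)$. Rescaling, and then binomial thinning of the counts, give
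$$\mathcal R_{n,T}(\mathcal W_\lambda)=\lambda\,\mathcal R_{n,T/\lambda}(\mathcal W)\le\mathcal R_{n,T}(\mathcal W).\tag{10}$$

**Proposition 4.1.** *Let $0<\lambda<1$. The classes $\mathcal W(s,u,K)$ and $\mathcal W_\lambda(s,u,K)$ intersect for some $K$ if and only if $\lambda>\tanh^2(u/4)$.*

**Theorem 4.1.** *Let $0<\lambda<1$.*

*(i) Assume that $\mathcal W(s,u,K')\cap\mathcal W_\lambda(s,u,K')\neq\emptyset$ for some $K'<K$. Then there exists $\epsilon=\epsilon(u,T,\lambda)>0$ such that, for $n$ large enough,*
$$\mathcal R_{n,T}(\mathcal W\cup\mathcal W_\lambda)\ge n^{\epsilon}\,\max\{\mathcal R_{n,T}(\mathcal W),\mathcal R_{n,T}(\mathcal W_\lambda)\}.$$

*(ii) If $\mathcal W\cap\mathcal W_\lambda=\emptyset$, a single estimator attains the minimax risks of both classes up to constant factors.*

For large $K$, adaptation between the two scales is therefore possible exactly when $\lambda\le\tanh^2(u/4)$. In case (i), even the slower of the two rates cannot be attained on both classes. Cai and Low (2004) show that a union of two convex classes can be harder than each of them for the estimation of a linear functional. Here this happens for the integrated risk, between two classes that differ only by a dilation.

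## 5. CONCLUDING REMARKS

On super-smooth Laguerre classes, the minimax exponent is a harmonic measure determined by two discs. One contains the singularities of $\mathcal Lf$, and on the other $\mathcal Lf$ is estimable at the parametric rate. Increasing $u$ shrinks the first and enlarges the second, which makes adaptation to $u$ free. Changing the scale moves the first disc, and singularities taken from two overlapping discs can cancel each other in the data.

The following questions are not settled here.

- Theorem 4.1 does not give the exact exponent on $\mathcal W\cup\mathcal W_\lambda$.
- Theorem 3.1 takes $s$ as given. If $s$ is unknown, running (9) with $s=0$ loses at most a power of $\log n$. We do not know the smallest possible loss.

## 6. PROOFS

The positive constants $c,C$ may change from line to line. In Sections 6.2, 6.3 and 6.6 they depend only on $(s,T,I)$, except that $C$ may also depend on $K$ and $\kappa$ in statements involving $f$. Bars and primes on $a,R,D,\Delta$ indicate that $u$ is replaced by $\bar u$, $u'$ or $u''$. We write
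$$\beta(y)=\frac{\rho-y}{1-\rho y}.$$
For $0<\rho<1$, this is an involution preserving the unit disc.

### 6.1. Proof of Lemma 2.1

From (4), we get $a<\gamma-\delta<2a$ and
$$(T+\gamma)(T-\delta)=T(T+a),\qquad (1+a^2)(\gamma-\delta)+2a\gamma\delta=2a.$$
The inequalities give $\tau>1$. The first identity gives $\rho\sqrt R=1-\delta/T$ and $T-\delta=\rho^2(T+\gamma)$. Since $p=(\delta+\gamma\zeta)/(1-\zeta)$, it follows that
$$p+\gamma=\frac{\gamma+\delta}{1-\zeta},\qquad 1-\frac pT=\sqrt R\,\beta(\zeta/\rho).\tag{11}$$
As $D=\{|1-p/T|<\sqrt R\}$, we obtain $D=\{|\zeta|<\rho\}$.

By definition, $\zeta(-a)=-\tau$, and the second identity says that $\zeta(-1/a)=\tau$. The circle $\{|\zeta|=\tau\}$ is symmetric about the real axis, so it is $\partial\Delta$. Since $|\zeta(\infty)|=1<\tau$, we have $\Delta=\{|\zeta|\ge\tau\}$. The same argument applies to $z$, because $z(-1/a)=-z(-a)=e^{u/2}$. $\square$

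### 6.2. Proof of Proposition 2.1

Let $\Theta(z)=\sum_k\theta_k(f)z^k$. By (2),
$$(p+\gamma)\mathcal Lf(p)=\sqrt2\,\frac{p+\gamma}{p+1}\,\Theta(z),\tag{12}$$
and $(p+\gamma)/(p+1)$ is an affine function of $z$. By Lemma 2.1, $z$ is a Möbius function of $\zeta$ mapping $\{|\zeta|\le\tau\}$ onto $\{|z|\le e^{u/2}\}$. So (12) is analytic in $|\zeta|<\tau$, and we define $\xi_k$ as its Taylor coefficients in $\zeta$.

**Lemma 6.1.** *For $u\le\bar u$ in $I$ and $f\in\mathcal W(s,\bar u,K)$,*
$$|\xi_k|\le C(k+1)^{-s/2}\tau^{-k}e^{-c(\bar u-u)k},\qquad \sum_{\ell\ge0}(\ell+1)^s\bar R^{2\ell}\alpha_\ell^2(f)\le C.\tag{13}$$
*Moreover,*
$$|\psi_k|_{s,u}\le C(k+1)^{s/2}\tau^k,\qquad \|\psi_k\|^2\asymp\|\delta\psi_k+\gamma\psi_{k+1}\|^2\asymp(k+1)^{-1/2}.\tag{14}$$

**Proof of Lemma 6.1.** Since $|\theta_0(f)|\le\sqrt2$, the function $y\mapsto\Theta(e^{\bar u/2}y)$ has bounded norm in the space $\mathcal H_s$ of Section 7.

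The Möbius map $\zeta\mapsto z$ has bounded derivatives on a neighbourhood of $\{|\zeta|\le\tau\}$, uniformly in $u\in I$. For $c$ small, it therefore maps $\{|\zeta|\le\tau e^{c(\bar u-u)}\}$ into $\{|z|\le e^{\bar u/2}\}$. Lemma 7.1, applied to (12) with $\zeta=\tau e^{c(\bar u-u)}y$, gives the first bound in (13).

For $|y|<1$, the point $p=T(1-\bar Ry)$ satisfies $\operatorname{Re}p>-\bar a$, so that $|z(p)|<e^{\bar u/2}$. Lemma 7.1 and (2) give the second bound.

Next, $\sum_i\theta_i(\psi_k)z^i=\zeta^k(p+1)/(\sqrt2(p+\gamma))$. Lemma 7.1, applied to the inverse map $z\mapsto\zeta$, bounds $|\psi_k|_{s,u}$.

Finally, let $q=1-\delta^2/\gamma^2\in(0,1)$. Plancherel's formula with $p=i\gamma\cot t$ gives
$$\|\psi_k\|^2=\frac1{\pi\gamma}\int_0^{\pi/2}(1-q\sin^2t)^k\,dt\asymp(k+1)^{-1/2}.$$
Since $\delta+\gamma\zeta=(\gamma+\delta)p/(p+\gamma)$, the integrand for $\delta\psi_k+\gamma\psi_{k+1}$ has the extra factor $(\gamma+\delta)^2\cos^2t$. This does not change the order. $\square$

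By Lemma 6.1, $\sum_k\xi_k\psi_k$ converges absolutely in $\mathbb L^2$. Its Laplace transform is $\mathcal Lf$, so its sum is $f$.

By (2) and (11), for $y$ near $0$,
$$\sum_k\xi_k\rho^ky^k=(\gamma+\delta)\sum_\ell\alpha_\ell(f)R^{\ell/2}\frac{\beta(y)^\ell}{1-\rho y}.$$
The convergence is uniform, because $\sqrt R\,\beta(0)<1$. For small $x$ and $y$, we also have
$$\sum_\ell\frac{x^\ell\beta(y)^\ell}{1-\rho y}=\frac1{(1-\rho x)(1-\rho y)+(1-\rho^2)xy}=\sum_{k,\ell}\rho^{k+\ell}M_k(\ell)\,x^\ell y^k.\tag{15}$$
The last equality follows by expanding in powers of $(1-\rho^2)xy$. Identifying coefficients gives
$$\xi_k=(\gamma+\delta)\sum_\ell\alpha_\ell(f)(\rho\sqrt R)^\ell M_k(\ell)=\mathbb E_f\hat\xi_k.\qquad\square$$

### 6.3. Proof of Proposition 2.2

Let $\hat d_k=\hat\xi_k-\rho^2\hat\xi_{k+2}$ and $A_{k,\ell}=\rho^{k+\ell}\big(M_k(\ell)-\rho^2M_{k+2}(\ell)\big)$. Then
$$\hat d_k=\frac{\gamma+\delta}{n\rho^k}\sum_{j=1}^nR^{X_j/2}A_{k,X_j}.\tag{16}$$
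The middle expression in (15) is symmetric in $x$ and $y$. Hence
$$\sum_\ell A_{k,\ell}x^\ell=\frac{\beta(x)^k-\beta(x)^{k+2}}{1-\rho x}=\frac{(1-\rho^2)(1-x^2)}{(1-\rho x)^3}\,\beta(x)^k,\qquad|x|<1/\rho.\tag{17}$$

**Lemma 6.2.** *There is a constant $C_1$ such that, for all $k,\ell\ge0$:*

*(a) $|A_{k,\ell}|\le C(k+1)^{-1/2}$;*

*(b) $|A_{k,\ell}|\le Ce^{-c(k+\ell)}$ if $\ell\notin[k/C_1,C_1k]$;*

*(c) $R^{\ell/2}|A_{k,\ell}|\le C(k+1)^{-1/2}(\tau/\rho)^k$.*

**Proof of Lemma 6.2.** We apply Cauchy's formula to (17) on different circles.

(a) We may assume $k\geq1$. On the unit circle, $\beta(e^{it})=-e^{i\vartheta(t)}$ with $\vartheta'(t)=(1-\rho^2)/|1-\rho e^{it}|^2$. Thus $|\vartheta''(t)|\ge c|\sin t|$. The coefficient $A_{k,\ell}$ is an oscillatory integral over $[-\pi,\pi]$ with phase $k\vartheta(t)-\ell t$. Its amplitude is $O(|\sin t|)$ and has a bounded derivative.

For $j\ge0$, the set $\{2^{-j-1}<|\sin t|\le2^{-j}\}$ consists of at most four intervals of length $O(2^{-j})$. By van der Corput's inequality (20), each contributes at most $C(k2^{-j})^{-1/2}2^{-j}$. Summing over $j$ gives (a).

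(b) On $|x|=1/2$ we have $|\beta|\le e^{-c}$, so $|A_{k,\ell}|\le Ce^{-ck}2^\ell$. The circle $|x|=\rho^{-1/2}$ gives $|A_{k,\ell}|\le C^{k+1}\rho^{\ell/2}$. These two bounds imply (b) for $C_1$ large.

(c) Taking $p=-a$ in (11) and using that $\beta$ is an involution, we get $\beta(\sqrt R)=-\tau/\rho$. Moreover,
$$|\beta(x)|^2=1+\frac{(1-\rho^2)(|x|^2-1)}{|1-\rho x|^2}.$$
Therefore $|\beta(\sqrt Re^{it})|\le(\tau/\rho)e^{-ct^2}$ for $|t|\le\pi$. Integration over $|x|=\sqrt R$ gives (c). $\square$

Put $\eta=\bar u-u$ and $d_k=\mathbb E_f\hat d_k$. By telescoping, $\xi_k=\sum_{i\ge0}\rho^{2i}d_{k+2i}$, so $f=\sum_kd_k\Psi_k$. By (14), $\|\Psi_k\|\le C(k+1)^{-1/4}$. Then (13) gives
$$\|\mathbb E_f\hat f_{u,m}-f\|\le\sum_{k\ge m}|d_k|\,\|\Psi_k\|\le Cm^{-s/2-1/4}\tau^{-m}e^{-c\eta m}.$$

For the variance, note that $R/\bar R\le e^{-c\eta}$ and that $\alpha_\ell(f)\bar R^\ell\le C$. Parts (a) and (b) of Lemma 6.2 yield
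$$\sum_\ell\alpha_\ell(f)R^\ell A_{k,\ell}^2\le\frac{Ce^{-c\eta k}}{k+1}\sum_{k/C_1\le\ell\le C_1k}\alpha_\ell(f)\bar R^\ell+Ce^{-ck}.$$
By Cauchy–Schwarz and (13), the last sum is at most $C(k+1)^{(1-s)/2}$. Since $\eta$ is bounded, we obtain, after decreasing $c$,
$$\operatorname{Var}(\hat d_k)\le Cn^{-1}(k+1)^{-(s+1)/2}(\rho e^{c\eta})^{-2k}.$$
We may also assume $\rho e^{c\eta}\le\sqrt\rho$. Minkowski's inequality then gives
$$\big(\mathbb E_f\|\hat f_{u,m}-\mathbb E_f\hat f_{u,m}\|^2\big)^{1/2}\le\frac C{\sqrt n}\sum_{k<m}\frac{(\rho e^{c\eta})^{-k}}{(k+1)^{(s+2)/4}}\le\frac C{\sqrt n}\,\frac{(\rho e^{c\eta})^{-m}}{m^{(s+2)/4}}.\qquad\square$$

### 6.4. Proof of Theorem 2.1

Let $m=m_n(u)$. Then
$$m\asymp\log n,\qquad(\tau/\rho)^{2m}\asymp\nu_n,\qquad\tau^{-2m}\asymp\nu_n^{-b}.\tag{18}$$
For $\bar u=u$, both bounds of Proposition 2.2 are thus of order $r_n^2(u)$. This proves the upper bound. The lower bound uses two hypotheses.

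**Lemma 6.3.** *Let $f_0,f_1\in\mathbb L^2(\mathbb R^+)$ be densities with $f_0(x)\ge\pi_0\,\mu e^{-\mu x}$, where $\pi_0,\mu>0$. Assume that $\mathcal L(f_1-f_0)$ is analytic near the disc $\{|p-T|\le\sqrt{T(T+\mu)}\}$ and bounded by $S$ on it. Then*
$$\mathcal R_{n,T}(\{f_0,f_1\})\ge\frac{\|f_1-f_0\|^2}{16}\exp\Big(-\frac{n(T+\mu)S^2}{\pi_0\,\mu}\Big).$$

**Proof of Lemma 6.3.** We have $\alpha_\ell(f_0)\ge\pi_0\frac{\mu}{T+\mu}(1+\mu/T)^{-\ell}$. By (2) and Parseval's formula on the circle $|w|^2=1+\mu/T$,
$$\sum_\ell\alpha_\ell^2(f_1-f_0)(1+\mu/T)^\ell\le S^2.$$
So the $\chi^2$-divergence between the laws of one count is at most $(T+\mu)S^2/(\pi_0\mu)$. It dominates the Kullback divergence, and (22) applies. $\square$

Let $\varepsilon>0$ be small and fixed. The constants below do not depend on it. Put $a_m=a+1/m$ and $\pi_m=\varepsilon m^{-(s+1)/2}$, and define
$$f_0(x)=(1-\pi_m)e^{-x}+\pi_ma_me^{-a_mx},\qquad h=\varepsilon^2m^{-s/2}\tau^{-m}(\delta\psi_m+\gamma\psi_{m+1}),\qquad f_1=f_0+h.$$
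We take $n$ large enough that $a_m<\min(1,\gamma)$. We have
$$\mathcal Lh(p)=\varepsilon^2m^{-s/2}\,\frac{(\gamma+\delta)p}{(p+\gamma)^2}\Big(\frac{\zeta(p)}\tau\Big)^m,\tag{19}$$
so $\int h=\mathcal Lh(0)=0$.

*Regularity.* By (3), $|\theta_k(f_0)|\le\sqrt2\,\pi_me^{-uk/2-2k/m}$ for $k\ge1$. Hence $|f_0|_{s,u}\le C\varepsilon$. By (14), $|h|_{s,u}\le C\varepsilon^2$.

*Positivity.* Write $h(x)=(2\pi i)^{-1}\oint e^{px}\mathcal Lh(p)\,dp$ along the boundary of the half-disc $\{|p+a_m|\le t_0,\ \operatorname{Re}p\le-a_m\}$. Fix $t_0$ so large that the half-disc contains the pole $-\gamma$ and that $|\zeta|\le(1+\tau)/2$ on its arc. On the vertical side, since $\tau>1$,
$$|\zeta(-a_m+it)|^2=\frac{t^2+(a_m+\delta)^2}{t^2+(\gamma-a_m)^2}\le\tau^2\Big(1+\frac Cm\Big)e^{-ct^2},\qquad|t|\le t_0.$$
It follows that $|h(x)|\le C\varepsilon^2m^{-(s+1)/2}e^{-a_mx}\le C\varepsilon f_0(x)$. For $\varepsilon$ small, $f_0$ and $f_1$ therefore belong to $\mathcal W(s,u,K)$.

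*Conclusion.* Apply Lemma 6.3 with $\mu=a_m$ and $\pi_0=\pi_m$. Its disc lies within distance $C/m$ of $D$, so $|\zeta|\le\rho(1+C/m)$ there. By (19), we may take $S=C\varepsilon^2m^{-s/2}(\rho/\tau)^m$. By (18),
$$nS^2/\pi_m\le C\varepsilon^3\,n\,m^{(1-s)/2}/\nu_n\le C.$$
Finally, (14) gives $\|h\|^2\ge c\varepsilon^4m^{-s-1/2}\tau^{-2m}\ge c\varepsilon^4r_n^2(u)$. $\square$

### 6.5. Proof of Proposition 2.3

Let $q(u)=1+2/\sqrt R$. On $\mathcal W(s,u,K)$, the squared bias is at most $Ke^{-um}$. By (13),
$$n\operatorname{Var}(\hat\theta_k)\le C\sum_\ell\binom k\ell^2(4/R)^\ell\le Cq(u)^{2k}.$$
Optimizing in $m$ gives the upper bound $Cn^{-b_L(u)}$.

For the lower bound, take $u'>u$ and $f(x)=(1-\varepsilon)e^{-x}+\varepsilon a'e^{-a'x}$. By (3), $f$ is in the class for $\varepsilon$ small, and its squared bias is at least $ce^{-u'm}$. By Cauchy–Schwarz and $\theta_m^2(f)\le2$,
$$n\operatorname{Var}(\hat\theta_m)\ge c\sum_\ell\binom m\ell^2(4/R')^\ell-2\ge\frac{c\,q(u')^{2m}}{m+1}-2.$$
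Uniformly in $m$, the risk is thus at least $n^{-b_L(u')+o(1)}$. We then let $u'\downarrow u$.

It remains to compare the exponents. With $w=1-p$, we have $z=-w/(2-w)$. On $\partial D$, therefore, $|z|\ge1/q(u)$, with equality at one point only. Consider
$$\log|z|-\frac u2+\Big(\frac u2+\log q(u)\Big)\omega_0 .$$
This function is harmonic outside $\overline D\cup\Delta$, including at infinity. Its boundary values are nonnegative and not identically zero. It is thus positive at infinity, which means $b(u,1)>b_L(u)$. $\square$

### 6.6. Proof of Theorem 3.1

Let $f\in\mathcal W(s,\bar u,K)$ with $\bar u\in I$, and let $u\in\mathcal U_n$ with $u\le\bar u$. By (7) and (16), $\hat f_u$ is a sum of $n$ independent random elements of $\mathbb L^2$. By Lemma 6.2(c) and (18), each has norm at most
$$\frac Cn\sum_{k<m}\frac{(\tau/\rho^2)^k}{(k+1)^{3/4}}\le\frac{C\nu_n\tau^{-m}}{n\,m^{3/4}}\le\frac{C_0}2\,r_n(u),\qquad m=m_n(u).$$
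By Proposition 2.2, the squared bias and the variance of $\hat f_u$ are at most $Cr_n^2(u)\,n^{-2c_0(\bar u-u)}$. The constants $c_0$ and $C_0$ do not depend on $K$. Inequality (21) gives, for all $t>0$,
$$\mathbb P_f\big(\|\hat f_u-\mathbb E_f\hat f_u\|\ge t\,r_n(u)\big)\le2\Big(\frac Ct\,n^{-2c_0(\bar u-u)}\Big)^{t/C_0}.$$
With $Q=c_0\kappa/C_0$, we deduce
$$\mathbb E_f\|\hat f_u-f\|^4\le Cr_n^4(u),\qquad \mathbb P_f\big(\|\hat f_u-f\|>\kappa r_n(u)\big)\le Cn^{-Q(\bar u-u)}.$$
For the second bound, take $t=\kappa/2$ if the bias is at most $\kappa r_n(u)/2$. Otherwise $n^{\bar u-u}$ is bounded by a constant, and the bound is trivial.

Let $u^*$ be the largest grid point not exceeding $\bar u$. Let $\Lambda$ be a Lipschitz constant of the smooth function $b(\cdot,T)$ on $I$. As $\nu_n\le n^2$,
$$r_n^2(u)\le r_n^2(\bar u)\,n^{2\Lambda(\bar u-u)}.$$
In particular, $r_n(u^*)\le Cr_n(\bar u)$. On $\{\hat u\ge u^*\}$, we have
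$$\|\hat f_{\hat u}-f\|\le2\kappa r_n(u^*)+\|\hat f_{u^*}-f\|,$$
so this event contributes at most $Cr_n^2(\bar u)$ to the risk.

If $\hat u=u<u^*$, the next grid point $u^+$ violates the condition in (9). Since $r_n$ is nonincreasing, some grid point $u'\le u^+$ satisfies $\|\hat f_{u'}-f\|>\kappa r_n(u')$. The grid step is $1/\log n$, so the union bound is a geometric sum, and
$$\mathbb P_f(\hat u=u)\le Cn^{-Q(\bar u-u)}.$$
By Cauchy–Schwarz,
$$\mathbb E_f\big(\|\hat f_{\hat u}-f\|^2\mathbf 1_{\hat u<u^*}\big)\le Cr_n^2(\bar u)\sum_{u\in\mathcal U_n,\,u<u^*}n^{(2\Lambda-Q/2)(\bar u-u)}.$$
The last sum is bounded if $Q\ge4\Lambda+2$. We can take $\kappa_0=(4\Lambda+2)C_0/c_0$. $\square$

### 6.7. Proof of Proposition 4.1

If $\lambda>a^2$, choose $\mu\in(a,\lambda/a)$. The point $-\mu$ is interior to both $\Delta$ and $\lambda\Delta$. By (3), $\mu e^{-\mu x}$ belongs to both classes for $K$ large.

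Conversely, let $\lambda\le a^2$ and let $f$ belong to both classes. Then $\mathcal Lf$ extends analytically outside $\Delta$, and also outside $\lambda\Delta$. The extensions agree on the connected complement of $\Delta\cup\lambda\Delta$, and vanish at infinity.

If $\lambda<a^2$, the discs are disjoint. Liouville's theorem gives $\mathcal Lf=0$, which is impossible.

If $\lambda=a^2$, the discs touch at $-a$, the only possible singularity. By (2) and Cauchy–Schwarz, $|\mathcal Lf(p)|\le C\operatorname{dist}(p,\Delta)^{-1/2}$ near $\Delta$, and likewise for $\lambda\Delta$. Every $p$ near $-a$ is at distance at least $c|p+a|^2$ from one of the two discs. The singularity is therefore at most a simple pole, and $f(x)=ae^{-ax}$. But then $|f|_{s,u}=\infty$ by (3). $\square$

### 6.8. Proof of Theorem 4.1

**(i)** By Proposition 4.1, $\lambda>a^2$, so $-a$ is interior to $\lambda\Delta$.

*Step 1: a smaller harmonic measure.* For small $t\ne0$, the point $-a+it$ is interior to $\lambda\Delta$ and lies outside $\Delta$. We can thus fix a closed disc $E$ of positive radius with
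$$E\subset\operatorname{int}(\lambda\Delta)\cap\{\operatorname{Re}p<-a\},\qquad E\cap\Delta=\emptyset.$$
Choose $u''>u$ such that $a''<\min(2a,\lambda/a)$ and $E\subset\{\operatorname{Re}p\le-a''\}$. Since $\overline{D''}\subset\{\operatorname{Re}p>-a''/2\}$, the discs $\overline{D''}$, $\Delta$ and $E$ are pairwise disjoint.

For $u'\in[u,u'']$, let $\omega$ be the harmonic function on the Riemann sphere minus $\overline{D'}\cup\Delta'\cup E$ that equals $1$ on $\partial D'$ and $0$ on the other two circles. Let $\omega_0$ be the function (6) for the parameter $u'$. Then $\omega_0-\omega\ge0$, and $\omega_0-\omega\ge c$ on $\partial E$, uniformly in $u'$.

Apply the maximum principle in the fixed smaller domain outside $\overline{D''}\cup\Delta\cup E$. It shows that $\omega_0-\omega$ is at least $c$ times the harmonic measure of $\partial E$ in that domain. Hence $\omega(\infty)\le b(u',T)-c'$, with $c'>0$ independent of $u'$. By continuity, we can fix $u'>u$, and then a large real $p_0>0$ outside $\overline{D'}$, such that
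$$b_*:=\omega(p_0)<b(u,T).$$

*Step 2: a nearly invisible exponential sum.* The map $y(p)=\sqrt{T(T+a')}/(T-p)$ sends the exterior of $\overline{D'}$ onto the unit disc. Let $F=y(\Delta'\cup E)$, a compact subset of the disc not containing $0$, and let $\varepsilon=n^{-1/2}$.

We use hyperbolic Fekete points (see Tsuji (1959)), letting their number vary. Choose $m\geq0$ and $y_1,\dots,y_m\in F$ to maximize
$$\varepsilon^{-m}\prod_{i<j}\Big|\frac{y_i-y_j}{1-\bar y_jy_i}\Big|.$$
Each factor of the product is at most $e^{-c}$. So the maximum is attained, the points are distinct, and $1\le m\le C\log n$. Let
$$B(y)=\prod_{i=1}^m\frac{y-y_i}{1-\bar y_iy}.$$
Adding a point cannot increase the criterion, so $|B|\le\varepsilon$ on $F$. Removing $y_i$ cannot increase it either, so $|B'(y_i)|\ge\varepsilon$. Since $\log|B|$ is subharmonic and vanishes on the unit circle, $|B(y(p_0))|\le\varepsilon^{1-b_*}$.

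Write $y_i=y(p_i)$. The partial fraction expansion of $1/B$ gives
$$H(p):=\varepsilon\,y(p)\Big(\frac1{B(y(p))}-\frac1{B(\infty)}\Big)=\sum_{i=1}^m\frac{\sigma_i}{p-p_i},\qquad\sigma_i=\frac{\varepsilon(T-p_i)}{B'(y_i)}.$$
Here $|\sigma_i|\le C$ and $|B(\infty)|\ge1$. Thus $|H|\le2\varepsilon$ on $\partial D'$, hence on $\overline{D'}$. Also $|H(p_0)|\ge c(\varepsilon^{b_*}-\varepsilon)$.

Multiply $H$ and the $\sigma_i$ by a constant of modulus one so that $H(p_0)>0$, and set
$$h(x)=\operatorname{Re}\sum_i\sigma_ie^{p_ix}.$$
Then $\mathcal Lh(p)=\frac12\big(H(p)+\overline{H(\bar p)}\big)$. So $\mathcal Lh(p_0)=H(p_0)$, and $|\mathcal Lh|\le2\varepsilon$ on $\overline{D'}$. As $0\in D'$, we have $|\int h|\le2\varepsilon$.

*Step 3: splitting the sum between the classes.* Write $h=h_0+h_1$, where $h_0$ collects the terms with $p_i\in\Delta'$ and $h_1$ those with $p_i\in E$. Let $g(x)=a'e^{-a'x}$. Since $\operatorname{Re}p_i\le-a'$, we have $|h_0|+|h_1|\le C(\log n)g$.

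We have $\Delta'\subset\operatorname{int}\Delta$ and $E\subset\operatorname{int}(\lambda\Delta)$, and $-a'$ is interior to both discs. By (3), the seminorm defining $\mathcal W$ is $O(\log n)$ at $h_0$, the seminorm defining $\mathcal W_\lambda$ is $O(\log n)$ at $h_1$, and both are finite at $g$.

Let $f_*$ belong to both classes with radius $K'$. Fix $\pi_0>0$ so small that $g_*=(1-2\pi_0)f_*+2\pi_0g$ satisfies both constraints strictly for the radius $K$. With $\eta=(\log n)^{-2}$, define
$$f_0=g_*-\eta\Big(h_0-g\int h_0\Big),\qquad f_1=g_*+\eta\Big(h_1-g\int h_1\Big).$$
For $n$ large, these are densities bounded below by $\pi_0g$, with $f_0\in\mathcal W$ and $f_1\in\mathcal W_\lambda$. Their difference is $\eta(h-g\int h)$, whose Laplace transform is bounded by $C\varepsilon$ on $\overline{D'}$. By Cauchy–Schwarz,
$$\|f_1-f_0\|\ge\sqrt{2p_0}\,|\mathcal L(f_1-f_0)(p_0)|\ge\eta\,(c\varepsilon^{b_*}-C\varepsilon).$$
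Lemma 6.3 with $\mu=a'$ now gives
$$\mathcal R_{n,T}(\mathcal W\cup\mathcal W_\lambda)\ge c(\log n)^{-4}n^{-b_*}.$$
By (10) and Theorem 2.1, (i) holds for any $\epsilon\in(0,b(u,T)-b_*)$.

**(ii)** Both classes are compact in $\mathbb L^2$. Indeed, their coefficients decrease geometrically and uniformly, nonnegativity passes to the limit, and so does the condition $\int f=1$, since $\int f=\sqrt2\sum_k(-1)^k\theta_k(f)$ by (2).

The map $f\mapsto(\alpha_\ell(f))_\ell$ is continuous from $\mathbb L^2$ to $\ell^\infty$, and it is injective by (2). The images of the two classes are thus at positive distance. Select the class whose image is closer to the empirical frequencies, and use the corresponding estimator from Theorem 2.1. By the Dvoretzky–Kiefer–Wolfowitz inequality, the selection is wrong with probability at most $2e^{-cn}$. Both estimators have norm at most $Cn$ (see Section 6.6), so this event contributes a negligible amount to the risk. $\square$

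## 7. APPENDIX

### 7.1. Composition of power series

For $s\ge0$, let $\mathcal H_s$ be the space of series $g(y)=\sum_kg_ky^k$ such that $\|g\|_{(s)}^2=\sum_k(k+1)^s|g_k|^2<\infty$. The following fact is classical.

**Lemma 7.1.** *Let $\phi$ and $\chi$ be analytic near the closed unit disc, and assume that $\phi$ maps the open disc into itself. Then $g\mapsto\chi\cdot(g\circ\phi)$ is bounded on $\mathcal H_s$. Its norm is controlled by $s$, by $(1-|\phi(0)|)^{-1}$, and by the suprema on the disc of $\phi$, $\chi$ and their derivatives up to order $\lceil s/2\rceil$.*

*Proof.* For $s=0$, use Littlewood's inequality (see Cowen and MacCluer (1995), Chapter 3):
$$\|g\circ\phi\|_{(0)}^2\le\frac{1+|\phi(0)|}{1-|\phi(0)|}\,\|g\|_{(0)}^2.$$
For $s=2q$ with $q$ an integer, $\|g\|_{(s)}$ is equivalent to $\sum_{i\le q}\|g^{(i)}\|_{(0)}$. The product and chain rules reduce this case to $s=0$. The other values of $s$ follow by interpolation between weighted $\ell^2$ spaces. $\square$

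### 7.2. Useful inequalities

- **Van der Corput's inequality** (Stein (1993), Chapter VIII, §1.2). If $\Phi$ is real and smooth with $|\Phi''|\ge L>0$ on an interval $J$, and $g$ is $C^1$, then
$$\Big|\int_Je^{i\Phi}g\Big|\le8L^{-1/2}\Big(\sup_J|g|+\int_J|g'|\Big).\tag{20}$$

- **Bennett's inequality in a Hilbert space** (Pinelis (1994), Theorem 3.4). Let $Y_j$ be independent centered random elements of a separable Hilbert space, with $\|Y_j\|\le M$ and $\sum_j\mathbb E\|Y_j\|^2\le V$. For $x>0$,
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge x\Big)\le2\Big(\frac{eV}{xM}\Big)^{x/M}.\tag{21}$$

- **The two-point bound** (Tsybakov (2009), Section 2.2 and Theorem 2.2). If the Kullback divergence between the laws of the sample under $f_1$ and $f_0$ is at most $A$, then
$$\inf_{\hat f}\max_{i=0,1}\mathbb E_{f_i}\|\hat f-f_i\|^2\ge\frac{e^{-A}}{16}\,\|f_1-f_0\|^2.\tag{22}$$

## REFERENCES

[1] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552-576.

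[2] Comte, F. and Genon-Catalot, V. (2013). Nonparametric density estimation for mixed Poisson processes. Preprint hal-00848158v1.

[3] Comte, F. and Genon-Catalot, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.* **9**, 1113-1149.

[4] Cowen, C. C. and MacCluer, B. D. (1995). *Composition operators on spaces of analytic functions*. CRC Press, Boca Raton.

[5] Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

[6] Grandell, J. (1997). *Mixed Poisson processes*. Chapman & Hall, London.

[7] Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25**, 917-928.

[8] Kim, T. (2026). Poisson empirical Bayes via Gamma-smoothed nonparametric maximum likelihood. arXiv:2605.03594.

[9] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

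[10] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

[11] Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*, PMLR **65**.

[12] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[13] Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33**, 2066-2108.

[14] Stein, E. M. (1993). *Harmonic analysis: real-variable methods, orthogonality, and oscillatory integrals*. Princeton University Press.

[15] Szehr, O. and Zarouf, R. (2020). $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *J. Anal. Math.* **140**, 1-30.

[16] Tsuji, M. (1959). *Potential theory in modern function theory*. Maruzen, Tokyo.

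[17] Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I Math.* **330**, 835-840.

[18] Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.

[19] Weeks, W. T. (1966). Numerical inversion of Laplace transforms using Laguerre functions. *J. ACM* **13**, 419-429.
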